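# A SHORT PROOF OF THE LIMIT THEOREMS FOR A BAYESIAN SURVIVAL CURVE ESTIMATOR UNDER RANDOM CENSORING

Claude

*Autonomous unpublished manuscript*

Let i.i.d. lifetimes with survival function $F$ be censored on the right by an independent i.i.d. sequence with continuous survival function $G$, and let $T<\infty$ satisfy $F(T)G(T)>0$. For the Bayes estimator $\hat F_\alpha$ of $F$ under a Dirichlet process prior, Susarla and Van Ryzin obtained rates of mean square and almost sure consistency and, for continuous $F$, a Gaussian limit. This paper derives all three results from one elementary identity and two classical facts about an uncensored empirical distribution function. On $[0,T]$, the maximal error has mean square $O(n^{-1})$ and is $O((\log n/n)^{1/2})$ almost surely, and $n^{1/2}(\hat F_\alpha-F)$ converges weakly to a Gaussian process. Continuity of $F$ is not required.

*Key words and phrases.* Dirichlet process, right censoring, self-consistency, rates of convergence, weak convergence.

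## 1. Introduction and summary

The Dirichlet process priors of Ferguson [6] lead to an explicit Bayes estimator of a survival curve even when the sample is censored. Susarla and Van Ryzin [15] found this estimator, which generalizes the Kaplan–Meier (KM) estimator [10]. In [16] they proved that its error at a fixed point has mean square $O(n^{-1})$ and is $O(\log n/n^{1/2})$ a.s., and that the normalized error converges weakly to a Gaussian process (Theorems 2.2, 3.1 and 4.2 there). Their proof splits a logarithm into three sums and estimates each. It then passes to the expansion of Breslow and Crowley [3], and finds the covariance by adding twenty-six terms.

Two shorter routes to the Gaussian limit are now standard for the KM estimator. That of Gill [7] uses compensators, stochastic integrals and a martingale central limit theorem. That of Gill and Johansen [8] combines Donsker's theorem with the compact differentiability of two successive maps, from the empirical distributions to the cumulative hazard and from the hazard to its product integral. Tsai and Crowley [18] took a third route, through the self-consistency equation of Efron [5], and Tsai [17] treated Bayes estimators by self-consistency.

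Our aim is a proof of the three theorems of [16] which needs no hazards, martingales, differentiable functionals or expansions. We write the relative error, prior included, exactly as the integral of a *monotone* function $W_n$ against a process $L_n$ which is *linear* in the empirical errors. Monotonicity gives a deterministic bound, and both rates follow from the inequality of Dvoretzky, Kiefer and Wolfowitz [4]. Donsker's theorem and one passage to the limit under the integral give weak convergence. The covariance of $L_n$ comes from one conditioning. No limit theorem for censored data is assumed.

The closest earlier argument is that of Gill [7]. When $\alpha=0$, our Lemma 2.1 is his identity for the relative error (the Duhamel equation of [8]) with its factors regrouped. Bitouzé, Laurent and Massart [2] combined that equation with empirical process theory to obtain an exponential bound for the KM estimator. The weights $W_n$ are the inverse censoring weights of Satten and Datta [12]; see also Strawderman and Baer [14]. The process $L_n$ is the residual of Efron's equation at the true $F$, and its summands, multiplied by $F$, also appear in the variance calculation of Gu, Fan and Yin [9]. The contribution here is the arrangement of these ideas into one short argument.

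We turn to the notation and assumptions.

(A1) $X_1,X_2,\dots$ are i.i.d. on $(0,\infty)$, with $F(t)=\Pr[X_1>t]$.

(A2) $Y_1,Y_2,\dots$ are i.i.d. on $(0,\infty)$ and independent of the $X_i$, and $G(t)=\Pr[Y_1>t]$ is continuous.

(A3) $T<\infty$ is fixed and $H(T)>0$, where $H=FG$.

One observes $Z_i=X_i\wedge Y_i$ and $\delta_i=[X_i\le Y_i]$ for $i\le n$, where brackets denote an indicator. Let $N^+(t)$ be the number of $Z_i$ exceeding $t$, and $\lambda_i$ the number equal to $Z_i$. The prior parameter $\alpha$ is any fixed finite measure on $(0,\infty)$. Put $\alpha(t)=\alpha((t,\infty))$, $a=\alpha(0)$ and $m=n+a$. The estimator is $\hat F_\alpha=B_nW_n$, where

$$
B_n(t)=\frac{\alpha(t)+N^+(t)}{m},\qquad
W_n(t)=\prod_{i:\ \delta_i=0,\ Z_i\le t}\frac{\alpha(Z_i-)+N^+(Z_i)+\lambda_i}{\alpha(Z_i-)+N^+(Z_i)} .
\tag{1.1}
$$

We set $\hat F_\alpha(t)=0$ if $B_n(t)=0$. This case does not arise when $\alpha(t)>0$, as is assumed in [16].

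The letter $c$ will range over the censored observations, that is, the $Z_i$ with $\delta_i=0$. By (A2), with probability one no censored observation coincides with another observation or with a discontinuity of $\alpha$ or $F$. We work on this event. Then

$$
B_n(c-)=B_n(c)+\frac1m,\qquad W_n(t)=\prod_{c\le t}\frac{B_n(c-)}{B_n(c)} .
\tag{1.2}
$$

Thus, as long as $B_n>0$, the function $W_n$ is nondecreasing, while $\hat F_\alpha$ is continuous at each $c$ and nonincreasing in between. Since $\hat F_\alpha(0)=1$, we have $0\le\hat F_\alpha\le1$.

Below, $\int_0^t$ means $\int_{(0,t]}$, $\|x\|_t=\sup_{0\le s\le t}|x(s)|$, and $D[0,T]$ is the space of right continuous functions with left limits.

## 2. Rate of mean square consistency

Call $w$ a *weight* if it is nonnegative, nondecreasing and right continuous. For a weight $w$ and $x\in D[0,T]$, put

$$
I(w,x)(t)=w(t)x(t)-\int_0^t x\,dw .
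$$

This is linear in $x$, and

$$
|I(w,x)(t)|\le 2w(t)\|x\|_t .
\tag{2.1}
$$

If $x$ has bounded variation and $x(0)=0$, integration by parts gives

$$
I(w,x)(t)=\int_0^t w(s-)\,dx(s).
\tag{2.2}
$$

In $\hat F_\alpha$, the jump of $B_n$ at each $c$ is cancelled by a factor. If we cancel the jump of $B_n/F$ by a summand instead, we obtain

$$
L_n(t)=\frac{B_n(t)}{F(t)}+\frac1m\sum_{c\le t}\frac1{F(c)}-1,\qquad 0\le t\le T.
\tag{2.3}
$$

The first lemma compares these two corrections.

**LEMMA 2.1.** *If $t\le T$ and $B_n(t)>0$, then*

$$
\frac{\hat F_\alpha(t)}{F(t)}-1=I(W_n,L_n)(t).
$$

**PROOF.** On $[0,t]$, both $\hat F_\alpha/F-1$ and $L_n$ are right continuous, have bounded variation and vanish at $0$. By (2.2), it suffices to show that the measures $d(\hat F_\alpha/F)(s)$ and $W_n(s-)\,dL_n(s)$ agree. On an interval containing no $c$, both $W_n$ and the sum in (2.3) are constant, so both measures equal $W_n\,d(B_n/F)$. At a point $c$ neither has an atom, because $\hat F_\alpha$, $F$ and $L_n$ are continuous there. ∎

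To see that $L_n$ is small, put

$$
K_n(t)=\frac{\#\{c\le t\}}{m},\qquad K(t)=\Pr[\delta_1=0,\ Z_1\le t]=\int_0^tF\,d(1-G).
$$

Neither $dK_n$ nor $dK$ charges a discontinuity of $F$. So by (2.2) the middle term of (2.3) is $I(1/F,K_n)$, while $I(1/F,K)=1-G=1-H/F$. Therefore

$$
L_n=\frac{B_n-H}{F}+I(1/F,\,K_n-K).
\tag{2.4}
$$

Let $\Delta_n=\max\{\|B_n-H\|_T,\ \|K_n-K\|_T\}$.

**LEMMA 2.2.** *$H(t)\,|\hat F_\alpha(t)-F(t)|\le7\Delta_n$ for all $t\le T$.*

**PROOF.** By (2.4) and (2.1), $F(t)\|L_n\|_t\le3\Delta_n$. If $B_n(t)>0$, Lemma 2.1 and (2.1) give $|\hat F_\alpha(t)-F(t)|\le6W_n(t)\Delta_n$. Since $B_nW_n\le1$,

$$
B_n(t)\,|\hat F_\alpha(t)-F(t)|\le6\Delta_n ,
$$

and this is trivially true if $B_n(t)=0$. As $|\hat F_\alpha-F|\le1$, replacing $B_n(t)$ by $H(t)$ adds at most $\Delta_n$. ∎

A familiar coding reduces $\Delta_n$ to a single uncensored sample. Let $V_i=Z_i$ if $\delta_i=1$, and $V_i=-Z_i$ if $\delta_i=0$. Let $\Gamma$ be the distribution function of $V_1$, let $\Gamma_n$ be the empirical distribution function of $V_1,\dots,V_n$, and put $U_n=\Gamma_n-\Gamma$. Write $U_n[r,s]=U_n(s)-U_n(r-)$. The events $\{Z_i\le t\}$ and $\{\delta_i=0,\ Z_i\le t\}$ say that $V_i$ lies in $[-t,t]$ and in $[-t,0]$, respectively. Also, $B_n$ and $K_n$ differ by at most $a/m$ from their values for $\alpha=0$. Hence

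$$
\big|H(t)-B_n(t)-U_n[-t,t]\big|\le\frac an,\qquad
\big|K_n(t)-K(t)-U_n[-t,0]\big|\le\frac an .
\tag{2.5}
$$

With $D_n=\sup|U_n|$, this gives $\Delta_n\le2D_n+a/n$. By Lemma 2.2,

$$
\|\hat F_\alpha-F\|_T\le\frac{7}{H(T)}\Big(2D_n+\frac an\Big).
\tag{2.6}
$$

The inequality of [4], with the constant of Massart [11], states that for every distribution function $\Gamma$ and every $n$,

$$
\Pr[D_n>x]\le2e^{-2nx^2},\qquad x>0.
\tag{2.7}
$$

**THEOREM 2.1.** *Under* (A1)–(A3),

$$
E\|\hat F_\alpha-F\|_T^2\le\frac{49\,(2+an^{-1/2})^2}{nH(T)^2}.
$$

**PROOF.** By (2.7), $ED_n^2\le\int_0^\infty2e^{-2ny}\,dy=1/n$. Apply Minkowski's inequality to (2.6). ∎

## 3. Rate of almost sure consistency

The same bound controls the sample paths.

**THEOREM 3.1.** *Under* (A1)–(A3), *$\|\hat F_\alpha-F\|_T=O((\log n/n)^{1/2})$ a.s.*

**PROOF.** By (2.7), $\Pr[D_n>(\log n/n)^{1/2}]\le2n^{-2}$. Apply the Borel–Cantelli lemma and (2.6). ∎

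**REMARK 3.1.** Theorems 2.2 and 3.1 of [16] concern one point $u$ with $F(u)G(u)>0$. They follow on taking $T=u$.

## 4. The Gaussian limit of $\hat F_\alpha$

We now multiply the identity of Lemma 2.1 by $n^{1/2}$ and let $n\to\infty$. The passage to the limit is the usual Helly–Bray argument, which also underlies [8].

**LEMMA 4.1.** *Let $w_n,w$ be weights on $[0,T]$, and let $x_n,x\in D[0,T]$ with $x(0)=0$. If $w_n\to w$ and $x_n\to x$ uniformly, then $I(w_n,x_n)\to I(w,x)$ uniformly.*

**PROOF.** Given $\varepsilon>0$, choose a step function $y\in D[0,T]$ with finitely many jumps, $y(0)=0$ and $\|x-y\|_T\le\varepsilon$ (see [1], Section 14). By (2.2), $I(w_n,y)\to I(w,y)$ uniformly. Applying (2.1) to $x_n-y$ and to $x-y$, we obtain

$$
\limsup_n\|I(w_n,x_n)-I(w,x)\|_T\le4w(T)\varepsilon. \qquad ∎
$$

We use Donsker's theorem in its almost sure form ([13], Section 3.1, with the quantile transformation). For any distribution function $\Gamma$, there is a probability space carrying a Brownian bridge $\beta$ and, for each $n$, a sample of size $n$ from $\Gamma$, such that

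$$
n^{1/2}U_n\to U=\beta\circ\Gamma\quad\text{uniformly, a.s.}
\tag{4.1}
$$

**THEOREM 4.1.** *Under* (A1)–(A3), *$n^{1/2}(\hat F_\alpha-F)$ converges weakly in the Skorokhod space $D[0,T]$ to a mean $0$ Gaussian process $R^*$ with*

$$
\operatorname{Cov}(R^*(s),R^*(t))=F(s)F(t)\int_0^s\frac{d(1/F)}{G},\qquad s\le t.
\tag{4.2}
$$

**PROOF.** Since $\hat F_\alpha$ is a function of $V_1,\dots,V_n$, we may work on the space of (4.1) without changing its law. All limits in this proof are uniform on $[0,T]$ and hold a.s.

Put $P(t)=U[-t,t]$ and $Q(t)=U[-t,0]$. By (2.5), $n^{1/2}(H-B_n)\to P$ and $n^{1/2}(K_n-K)\to Q$. Thus $P$ and $Q$ lie in $D[0,T]$ and vanish at $0$. By (2.4) and (2.1),

$$
n^{1/2}L_n\to L=-P/F+I(1/F,Q).
$$

Next, $B_n\to H$, so $B_n(T)>0$ for large $n$. Also $\hat F_\alpha\to F$ by (2.6). Hence $W_n=\hat F_\alpha/B_n\to1/G$. Lemmas 2.1 and 4.1 now give

$$
n^{1/2}(\hat F_\alpha-F)=F\cdot I(W_n,n^{1/2}L_n)\ \to\ F\cdot I(1/G,L)=R^* .
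$$

Almost sure uniform convergence implies weak convergence. The law of $R^*$ is identified in the Appendix. ∎

**REMARK 4.1.** Suppose that $F$ is continuous, as in Theorem 4.2 of [16]. Then $R^*$ has continuous paths, and the integral in (4.2) equals

$$
\int_0^s\frac{d(1-F)}{HF}=\frac{1-H(s)}{H(s)}+\int_0^s\frac{dG}{HG}.
$$

These are the two forms in (4.9) of [16].

The representation of the limit given there also follows. We have $I(1/G,I(1/F,x))=I(1/H,x)$ for $x=n^{1/2}(K_n-K)$ by (2.2), and hence for $x=Q$ by (2.1). Since $d(1/G)=F\,dK/H^2$,

$$
R^*=F\Big\{-\frac PH+\int_0^{\cdot}\frac{P}{H^2}\,dK+\frac QH+\int_0^{\cdot}\frac{Q}{H^2}\,dH\Big\}.
$$

This is the process of [16], where $F$ and $K$ are written $F_0$ and $\tilde H$. The factor $F$ on the last three terms is present in (4.5) of that paper, although it is omitted from the printed statement of the theorem.

## Concluding remarks

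Lemmas 2.1 and 2.2 hold in the same form for every $\alpha$, so no separate comparison of $\hat F_\alpha$ with the KM estimator was needed. The choice $\alpha=0$ is allowed. It gives the three theorems, under (A1)–(A3), for the KM estimator taken to be $0$ from the largest observation onward.

As in [16], the argument is confined to intervals on which $H$ stays positive. Nothing is claimed about the extreme right tail.

## APPENDIX

*The law of $R^*$ in Theorem* 4.1. On the original probability space, put

$$
\xi_i(t)=\frac{[X_i>t\wedge Y_i]}{F(t\wedge Y_i)},\qquad 0\le t\le T.
$$

This equals $1/F(t)$ if $Z_i>t$, equals $1/F(Z_i)$ if $Z_i\le t$ and $\delta_i=0$, and is $0$ otherwise. So (2.3) reads

$$
mL_n(t)=\sum_{i=1}^n\{\xi_i(t)-1\}+\frac{\alpha(t)}{F(t)}-a .
$$

Because $X_1$ and $Y_1$ are independent, for $s\le t$,

$$
E[\xi_1(t)\mid Y_1]=1,\qquad E[\xi_1(s)\xi_1(t)\mid Y_1]=\frac1{F(s\wedge Y_1)} .
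$$

By the multivariate central limit theorem, the limit $L$ of $n^{1/2}L_n$ is therefore Gaussian with mean $0$ and covariance

$$
\operatorname{Cov}(L(s),L(t))=E\,\frac1{F(s\wedge Y_1)}-1=\int_0^sG\,d(1/F)=:v(s),\qquad s\le t,
$$

where the second equality is Fubini's theorem. In particular, $L$ has independent increments.

Let $w$ be a weight which is constant on each interval $[t_j,t_{j+1})$ of a partition $0=t_0<\dots<t_k=T$. Summation by parts gives

$$
I(w,L)(t)=\sum_{j<k}w(t_j)\{L(t\wedge t_{j+1})-L(t\wedge t_j)\}.
$$

This process is Gaussian with mean $0$ and covariance $\int_0^sw(r-)^2\,dv(r)$ for $s\le t$. Now let such weights tend uniformly to $1/G$. By Lemma 4.1 the processes converge a.s. to $I(1/G,L)$, which is consequently Gaussian with mean $0$ and covariance

$$
\int_0^s\frac{dv}{G^2}=\int_0^s\frac{d(1/F)}{G}.
$$

Multiplying by $F(s)F(t)$ gives (4.2). ∎
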